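\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The sharp sample size for concentration of random polytopes around the expected convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P_n$ be the convex hull of $n$ independent points from a centered log-concave measure on $\R^d$, $d\ge2$. We bound the probability that $P_n$ fails to lie between $(1-\eps)\E P_n$ and $(1+\eps)\E P_n$. In the worst case the bound is sharp, up to a factor exponential in $d$, when $1/\eps\le d^{-1}\log n\le e^{1/\eps}$. It follows that the sample size needed for all such measures is $\exp((1+o(1))(d-\frac32)\eps^{-1}\log\eps^{-1})$ as $\eps\to0$, uniformly in $d$; Fresen and Vitale had $7d$ in place of $d-\frac32$. We also find the second order term, and the best constants in the strong law of large numbers.
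\end{abstract}

\section{Introduction}

Fix $d\ge2$, and write $\mathcal M_d$ for the class of probability measures on $\R^d$ that have a log-concave density and center of mass at the origin. Given independent random vectors $X_1,X_2,\dots$ with law $\mu\in\mathcal M_d$, put
\[
P_n=\mathrm{conv}\{X_1,\dots,X_n\}
\]
The expected convex hull $\E P_n$ is the convex body with support function
\[
h_{\E P_n}(\theta)=\E\max_{1\le i\le n}\ip{X_i}{\theta}
\]
We ask how large $n$ must be to make the inclusions
\begin{equation}\label{sandwich}
(1-\eps)\E P_n\subseteq P_n\subseteq(1+\eps)\E P_n
\end{equation}
likely for every $\mu\in\mathcal M_d$.

Fresen \cite{Fr} extended Gnedenko's law of large numbers for maxima to this setting. He compared $P_n$ with the floating body, dilated about a suitably chosen point, for $n$ doubly exponential in $d$. Fresen and Vitale \cite{FV} replaced the floating body by $\E P_n$ and placed the center of dilation at the center of mass. Their main theorem states that (\ref{sandwich}) has probability at least $1-3n^{-\eps/4}$ whenever $0<\eps<1/2$ and
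\begin{equation}\label{FVsize}
n\ge\exp(7d\eps^{-1}\log\eps^{-1})
\end{equation}
We know of no later improvement of this two-sided estimate. Inner inclusions have been studied extensively, see \cite{DGT,HLO,PT}, and are known to hold for far smaller samples. The mass outside the undilated floating body is studied in \cite{BFGHR} and recently in \cite{GP}.

In this paper we determine the required sample size for small $\eps$. The coefficient $7d$ in (\ref{FVsize}) can be replaced by $(1+o(1))(d-\frac32)$, and by nothing smaller. The difficulty lies in the outer inclusion, which we prove by placing a polytope with few facets inside $(1+\eps)\E P_n$.

A convex body can be approximated within a factor $1+\eta$ about a well chosen center using on the order of $\eta^{-(d-1)/2}$ facets \cite{BI,Du}. Nasz\'odi, Nazarov and Ryabogin \cite{NNR} proved this with a constant exponential in $d$. The center of mass of $\mu$, however, may be very far from the center of $\E P_n$. For bodies with $-K\subseteq\lambda K$, Barvinok \cite{Ba} obtained a bound of roughly $(\lambda/\eta)^{d/2}$. Lemma \ref{approx} below gives $C^d\lambda^{(d-2)/2}\eta^{-(d-1)/2}$ for $d\ge3$. These two exponents add up to $d-\frac32$, and we construct measures for which both are needed.

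\section{Main results}

Throughout, $c,C>0$ denote universal constants. Set
\[
\phi_d(\eps)=\begin{cases}\eps^{-(d-2)/2}&d\ge3\\ \log\eps^{-1}&d=2\end{cases}
\qquad\quad
\Phi(d,n,\eps)=\phi_d(\eps)\left(\frac{\log n}{d}\right)^{(d-1)/2}n^{-\eps}
\]

\begin{theorem}\label{upper}
Let $d\ge2$, $\mu\in\mathcal M_d$ and $\eps\in(0,1/2)$. If $n\ge e^d$, then with probability at least $1-C^d\Phi(d,n,\eps)$,
\[
(1-\eps)\E P_n\subseteq P_n\subseteq(1+\eps)\E P_n
\]
Moreover, for every $n\ge d+1$,
\begin{equation}\label{inner}
\Prob\{(1-\eps)\E P_n\not\subseteq P_n\}\le(Cd\log n)^{2d}\exp(-cn^{\eps})
\end{equation}
\end{theorem}

If (\ref{FVsize}) holds and $\eps$ is below a universal constant, then $C^d\Phi\le n^{-3\eps/4}$, so Theorem \ref{upper} contains the theorem of \cite{FV} for such $\eps$. We have not computed $C$, and make no numerical comparison for larger $\eps$. The next result shows that $\Phi$ is the correct quantity in a range of $n$ that includes the transition.

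\begin{theorem}\label{lower}
For every $d\ge2$ and $\eps\in(0,1/2)$ there exists $\mu\in\mathcal M_d$ such that, whenever $1/\eps\le d^{-1}\log n\le e^{1/\eps}$,
\[
\Prob\{P_n\not\subseteq(1+\eps)\E P_n\}\ge1-\exp\left(-c^d\Phi(d,n,\eps)\right)
\]
\end{theorem}

Let $N(d,\eps)$ be the least integer such that (\ref{sandwich}) has probability at least $1/2$ for all $n\ge N(d,\eps)$ and all $\mu\in\mathcal M_d$.

\begin{corollary}\label{size}
There is a universal $\eps_0>0$ such that for $0<\eps<\eps_0$ and $d\ge3$,
\[
\eps\log N(d,\eps)=\left(d-\frac32\right)\log\frac1\eps+\frac{d-1}2\log\log\frac1\eps+O(d)
\]
with a universal implied constant. For $d=2$ the same holds with $\frac32$ as the coefficient of $\log\log\frac1\eps$.
\end{corollary}

\begin{theorem}\label{strong}
Let $d\ge2$, $\mu\in\mathcal M_d$ and $\delta\in(0,1)$. Almost surely, for all sufficiently large $n$,
\[
\left(1-(1+\delta)\frac{\log\log\log n}{\log n}\right)\E P_n\subseteq P_n\subseteq\left(1+\Big(d-\frac12+\delta\Big)\frac{\log\log n}{\log n}\right)\E P_n
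\]
If $\mu$ is the centered translate of the measure with density proportional to
\begin{equation}\label{gumbel}
\exp\left(-t-e^{|y|-t}\right),\qquad(y,t)\in\R^{d-1}\times\R
\end{equation}
and $\delta$ is replaced by $-\delta$, then almost surely each of the two inclusions fails for infinitely many $n$.
\end{theorem}

Theorem 3 in the arXiv version of \cite{FV} asserts a strong law with inner error $3\log\log n/\log n$ and outer error $8\log\log n/\log n$. Theorem \ref{strong} improves the order of the first. It also shows that the second is correct for $d\le8$ but false for $d\ge9$. The argument in \cite{FV} uses a value of $\eps$ for which (\ref{FVsize}) fails when $d\ge2$.

\section{Notation}

The values of $c$ and $C$ may change from line to line, and $L=\log n$. The Euclidean norm is $|\cdot|$, its unit ball is $B$, and $\kappa_d=\vol(B)$, so that $2\kappa_{d-1}/d\le\kappa_d\le2\kappa_{d-1}$.

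For a convex body $K$ with $0\in\mathrm{int}(K)$, the support function, Minkowski functional and polar are $h_K$, $\|\cdot\|_K$ and $K^\circ$. A \emph{contact pair} of $K$ is a pair $(x,y)\in\partial K\times\partial K^\circ$ with $\ip xy=1$. The cone measure $\sigma_K$ is the law of $U/\|U\|_K$, where $U$ is uniform in $K$. For a finite set $\mathcal N\subset\R^d\setminus\{0\}$, let
\[
Q_{\mathcal N}(K)=\{x:\ip xy\le h_K(y)\text{ for all }y\in\mathcal N\}
\]

Let $X$ have law $\mu\in\mathcal M_d$. For $\theta\ne0$ and $u>0$, define $q_\theta(u)$ by $\Prob\{\ip X\theta>q_\theta(u)\}=e^{-u}$. For $u\ge0$ we use the zonoid trimmed regions of Koshevoy and Mosler \cite{KM},
\[
Z_u=\left\{\int xg(x)\,d\mu(x):0\le g\le e^u,\ \int g\,d\mu=1\right\}
\]
These compact convex sets increase with $u$, and $Z_0=\{0\}$. For $u>0$ they contain the origin in their interior.

We rely on the following published facts.
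\begin{enumerate}
\item[(a)] \cite[Section 5]{LV} Marginals, convolutions, distribution functions and tail functions of log-concave densities are log-concave. A log-concave random variable lies on each side of its mean with probability at least $1/e$. If $X$ has mean zero and identity covariance, then $\ip X\theta$ has density at most $1$ for $|\theta|=1$, and $\Prob\{|X|>t\sqrt d\}\le e^{1-t}$.
\item[(b)] (Fradelizi \cite{Fra}) The density $f$ of a measure in $\mathcal M_d$ satisfies $\sup f\le e^df(0)$.
\item[(c)] (Milman \cite{Mi}, see \cite[Chapter 7]{Pi}) Every origin symmetric convex body has an invertible linear image $S$ such that $S$ and $S^\circ$ can each be covered by $C^d$ translates of $B$.
\end{enumerate}

\section{Proofs}

The first lemma adapts the one dimensional argument of \cite[Lemma 4]{FV}.

\begin{lemma}\label{zonoid}
For $u,v\ge0$ and $s\in[0,1]$,
\begin{equation}\label{concave}
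(1-s)Z_u+sZ_v\subseteq Z_{(1-s)u+sv}
\end{equation}
In particular $Z_v\subseteq(v/u)Z_u$ for $0<u\le v$. For $\theta\ne0$, $u>0$ and $n\ge3$,
\begin{equation}\label{quantile}
q_\theta(u)\le h_{Z_u}(\theta)\le q_\theta(u+1),\qquad q_\theta(L)\le h_{\E P_n}(\theta)\le h_{Z_L}(\theta)
\end{equation}
Consequently $Z_{L-1}\subseteq\E P_n\subseteq Z_L$.
\end{lemma}

\begin{proof}
By (a), $q_\theta$ is the inverse of an increasing convex function, so it is increasing and concave. If $\xi$ is a standard exponential variable, then $\ip X\theta$ has the law of $q_\theta(\xi)$. The maximum of $\ip\cdot\theta$ on $Z_u$ is attained when $g$ is $e^u$ times the indicator of $\{\ip x\theta>q_\theta(u)\}$. Hence, by lack of memory,
\[
h_{Z_u}(\theta)=\E q_\theta(u+\xi)
\]
This is concave in $u$, which gives (\ref{concave}). Monotonicity and Jensen's inequality give the first half of (\ref{quantile}).

Let $J$ be the distribution function of $\ip X\theta$, and let $Y=\max_{i\le n}\ip{X_i}\theta$. Taking $g(x)=nJ(\ip x\theta)^{n-1}$ shows that $\E Y\le h_{Z_L}(\theta)$. The density of $Y$ is log-concave, so
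\[
\Prob\{Y\le\E Y\}\ge e^{-1}>(1-1/n)^n=\Prob\{Y\le q_\theta(L)\}
\]
and therefore $\E Y\ge q_\theta(L)$.
\end{proof}

We record a consequence of (\ref{quantile}). It is invariant under translation, so it also holds for measures that are not centered:
\begin{equation}\label{criterion}
\Prob\{\ip X\theta\ge t\}\le\frac1{en}\quad\Longrightarrow\quad h_{\E P_n}(\theta)\le t
\end{equation}

Next we show that $Z_d$ is well centered. The comparison with a level set of the density is a standard device, see \cite{KlM}.

\begin{lemma}\label{cover}
After an invertible linear change of variables, $Z_d$ and $Z_d^\circ$ can each be covered by $C^d$ translates of $B$.
\end{lemma}

\begin{proof}
Take the density $f$ to be upper semicontinuous, and rescale so that $\max f=f(x_0)=1$. Since $\sqrt{f(x)}\le f((x+x_0)/2)$, we have $\int\sqrt f\le2^d$. Let $T=\{f\ge e^{-6d}\}$, so that $\vol(T)\le e^{6d}$. We claim that
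\begin{equation}\label{level}
Z_d\subseteq T\subseteq10Z_d
\end{equation}
If $x=\int yg(y)\,d\mu(y)\in Z_d$, then by convexity of $f^{-1/2}$,
\[
f(x)^{-1/2}\le\int f^{-1/2}g\,d\mu\le e^d\int\sqrt f\le e^{3d}
\]
so $x\in T$. If $x\in T$, then $f((x+y)/2)\ge e^{-3d}f(y)$ for all $y$. Thus for $\theta\ne0$,
\[
\Prob\left\{\ip X\theta\ge\tfrac12\ip x\theta\right\}\ge2^{-d}\int_{\ip y\theta\ge0}f\Big(\frac{x+y}2\Big)dy\ge2^{-d}e^{-3d-1}\ge e^{-5d}
\]
By Lemma \ref{zonoid}, $x/2\in Z_{5d}\subseteq5Z_d$. This proves (\ref{level}).

Let $F=f*f$. We have $f(y)f(x-y)\le f(x/2)\sqrt{f(y)f(x-y)}$, so $F(x)\le f(x/2)$ by the Cauchy--Schwarz inequality. Therefore
\[
1=\int F\le(\sup F)^{1/2}\int\sqrt F\le4^d(\sup F)^{1/2}
\]
With $S=T\cap(-T)$, fact (b) applied to $F$ gives
\[
(16e)^{-d}\le F(0)=\int f(x)f(-x)\,dx\le\vol(S)+2e^{-6d}
\]
Hence $\vol(S)\ge e^{-5d}$. A maximal packing by translates of $S/2$ with centers in $T$ lies in $\frac32T$, so $T$ is covered by $3^d\vol(T)/\vol(S)\le C^d$ translates of $S$. Apply (c) to $S$, and use $Z_d\subseteq T$ and $Z_d^\circ\subseteq10S^\circ$.
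\end{proof}

The following approximation lemma is the main geometric step. Counting separated sums of a boundary point and its normal is the idea of Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI}. In \cite[Lemma 3]{NNR} each such sum is extended to a segment. We extend it to a thin parallelogram, by scaling the point and the normal separately, and this produces the exponent $(d-2)/2$.

\begin{lemma}\label{approx}
Let $d\ge2$ and $\eps,\eta\in(0,1/2)$. Let $T$ be a convex body with $0\in\mathrm{int}(T)$ such that $T$ and $T^\circ$ can each be covered by $M$ translates of $B$. If $K$ is a convex body with $\eps T\subseteq K\subseteq T$, then there is a finite set $\mathcal N$ with
\[
\#\mathcal N\le C^dM^4\phi_d(\eps)\eta^{-(d-1)/2},\qquad Q_{\mathcal N}(K)\subseteq(1+\eta)K
\]
\end{lemma}

\begin{proof}
A segment covered by $M$ unit balls has length at most $2M$. By this and polarity, both $T$ and $T^\circ$ lie between $(2M)^{-1}B$ and $2MB$.

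\emph{The case $d\ge3$.} Put $\gamma=\eta/2$. Choose a maximal family of contact pairs $(x_i,y_i)$ of $K$ such that for $i\ne j$,
\[
\ip{x_i-x_j}{y_i-y_j}=(1-\ip{x_i}{y_j})+(1-\ip{x_j}{y_i})\ge\gamma
\]
and let $\mathcal N=\{y_i\}$. Both terms in parentheses are non-negative for any two contact pairs. By maximality, each $x\in\partial K$ satisfies $\ip x{y_i}>1-\gamma\ge(1+\eta)^{-1}$ for some $i$. Hence $Q_{\mathcal N}(K)\subseteq(1+\eta)K$.

To count the pairs, sort them into classes indexed by integers $k,l$, according to
\[
2^{-k-1}<\|x_i\|_T\le2^{-k},\qquad2^{l-1}<\|y_i\|_{T^\circ}\le2^l
\]
In a non-empty class, $k\ge0$, $2^l<2/\eps$, and $\rho:=2^{l-k}\ge\ip{x_i}{y_i}=1$. Fix such a class, and put $\bar x_i=2^kx_i\in T$ and $\bar y_i=2^{-l}y_i\in T^\circ$. Then
\[
|\bar x_i|,|\bar y_i|\ge(4M)^{-1},\qquad\ip{\bar x_i}{\bar y_i}=1/\rho
\]
Define
\[
D=\{(s,t):1\le s\le2,\ s\le t\le s+\sqrt\gamma\},\qquad\Pi_i=\{s\bar x_i+t\bar y_i:(s,t)\in D\}
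\]
For $(s,t),(s',t')\in D$ we have
\[
(s-s')(t-t')\ge-\tfrac14\big((t-s)-(t'-s')\big)^2\ge-\gamma/4
\]
Thus for $i\ne j$,
\begin{align*}
\ip{sx_i-s'x_j}{ty_i-t'y_j}&=(s-s')(t-t')+st'(1-\ip{x_i}{y_j})+s't(1-\ip{x_j}{y_i})\\
&\ge3\gamma/4
\end{align*}
The inequality $|v+w|^2\ge4\ip vw$ now shows that $\Pi_i$ and $\Pi_j$ are at distance at least $\sqrt{3\gamma/\rho}$. With $r=\frac12\sqrt{\gamma/\rho}$, the sets $\Pi_i+rB$ are therefore disjoint. They all lie in $2T+3T^\circ+B$, which has volume at most $M^26^d\kappa_d$.

If $\rho\ge32M^2$, then $\Pi_i$ is a parallelogram of area
\[
\sqrt\gamma\,\big(|\bar x_i|^2|\bar y_i|^2-\rho^{-2}\big)^{1/2}\ge\frac{\sqrt\gamma}{32M^2}
\]
so $\vol(\Pi_i+rB)\ge\sqrt\gamma\,\kappa_{d-2}r^{d-2}/(32M^2)$. If $\rho<32M^2$, we use the segment $s=t$ in $\Pi_i$. Its length is $|\bar x_i+\bar y_i|\ge2\rho^{-1/2}$, so $\vol(\Pi_i+rB)\ge2\rho^{-1/2}\kappa_{d-1}r^{d-1}$. In both cases,
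\[
\vol(\Pi_i+rB)\ge c^d\kappa_dM^{-2}\eta^{(d-1)/2}\rho^{-(d-2)/2}
\]
The class thus has at most $C^dM^4\eta^{-(d-1)/2}\rho^{(d-2)/2}$ members. Finally,
\[
\sum_{k\ge0}\ \sum_{l:\,2^l<2/\eps}2^{(l-k)(d-2)/2}\le12(2/\eps)^{(d-2)/2}
\]

\emph{The case $d=2$.} Choose a smooth body $K'$ of positive curvature with $K\subseteq K'\subseteq(1+\eta/2)K$. Its contact pairs form a smooth closed curve $(x(s),y(s))$, along which $\ip{x'(s)}{y(s)}=\ip{x(s)}{y'(s)}=0$. The part of a closed convex curve inside $rB$ has length at most $2\pi r$, and each of the curves $x$ and $y$ meets at most $C\log(2M/\eps)$ dyadic annuli. Hence
\[
\oint\left(\frac{|x'(s)|}{|x(s)|}+\frac{|y'(s)|}{|y(s)|}\right)ds\le CM\log\eps^{-1}
\]
Cut the curve into at most $CM\eta^{-1/2}\log\eps^{-1}$ arcs, on each of which this integral is at most $\sqrt\eta/4$.

On one such arc, $|x|$ and $|y|$ vary by a factor at most $e^{1/4}$. Let $m$ be the maximum of $|\ip{x(\tau)}{y(s)}|$ over $\tau,s$ in the arc. Rotating both vectors through a right angle gives
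\[
|\ip{x'(s)}{y'(\tau)}|=\frac{|x'(s)|\,|y'(\tau)|}{|x(\tau)|\,|y(s)|}\,|\ip{x(\tau)}{y(s)}|\le m\sqrt e\,\frac{|x'(s)|}{|x(s)|}\frac{|y'(\tau)|}{|y(\tau)|}
\]
So for any $s_0,s_1$ in the arc,
\[
|1-\ip{x(s_1)}{y(s_0)}|=\left|\int_{s_0}^{s_1}\!\int_{s_0}^s\ip{x'(s)}{y'(\tau)}\,d\tau\,ds\right|\le\frac{m\eta}9
\]
This forces $m\le1+m/9$, so the right side is at most $\eta/8$. Let $\mathcal N$ contain one vector $y(s_0)$ from each arc. Then $Q_{\mathcal N}(K)\subseteq(1-\eta/8)^{-1}K'\subseteq(1+\eta)K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Both inclusions are invariant under invertible linear maps. Write $\Phi=\Phi(d,n,\eps)$.

We begin with the outer inclusion, in the position given by Lemma \ref{cover}. If $L\ge d$ and $\eps L<2d$, then $\Phi\ge e^{-2d}/2$ and there is nothing to prove. Assume that $\eps L\ge2d$, and set
\[
\eta=d/L\le\eps/2,\qquad u=(1+\eps)L-4d,\qquad K=\eta Z_u+(\eps-\eta)Z_d
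\]
Since $2d\le u\le3L/2$, Lemma \ref{zonoid} gives $\frac\eps2Z_d\subseteq K\subseteq2Z_d$. Apply Lemma \ref{approx} to $K/2$, with $T=Z_d$ and with $\eps/4$ in place of $\eps$. We obtain a set $\mathcal N$ with
\[
\#\mathcal N\le C^d\phi_d(\eps)(L/d)^{(d-1)/2},\qquad Q_{\mathcal N}(K)\subseteq(1+\eta)K
\]
Let $Q=Q_{\mathcal N}(Z_u)$. Then
\[
\eta Q+(\eps-\eta)Z_d\subseteq Q_{\mathcal N}(K)\subseteq\eta Z_u+(\eps-\eta)Z_d+\eta K
\]
Comparing support functions, we may cancel the common summand, and so
\[
Q\subseteq Z_u+K=(1+\eta)Z_u+(\eps-\eta)Z_d
\]
Now $(1+\eta)u+(\eps-\eta)d\le(1+\eps)L-2d\le(1+\eps)(L-1)$. By (\ref{concave}),
\[
Q\subseteq(1+\eps)Z_{L-1}\subseteq(1+\eps)\E P_n
\]
By (\ref{quantile}), each half-space defining $Q$ omits mass at most $e^{-u}$. Therefore
\begin{equation}\label{mass}
\mu\big(\R^d\setminus(1+\eps)\E P_n\big)\le e^{-u}\,\#\mathcal N\le C^d\Phi/n
\end{equation}
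A union bound over the sample shows that the outer inclusion fails with probability at most $C^d\Phi$.

We turn to (\ref{inner}), which is a net argument. It is trivial if $\eps L<1$, so assume that $v:=(1-\eps)L+1\le L$, and that $\mu$ has identity covariance. Put $R=(L+4)\sqrt d$. By (a), $\mu(\R^d\setminus RB)\le e^{-L-3}$, so $Z_v\subseteq Z_L\subseteq RB$ by (\ref{quantile}). For $|\theta|=1$, taking $g$ proportional to the indicator of $\{\ip x\theta>0\}$ and using (a) gives
\[
h_{Z_L}(\theta)\ge h_{Z_1}(\theta)\ge\tfrac12\E|\ip X\theta|\ge\tfrac18
\]
Consequently
\[
(1-\eps)h_{\E P_n}(\theta)\le\frac{v-1}Lh_{Z_L}(\theta)\le h_{Z_v}(\theta)-\frac1{8L}
\]
Take a $(16RL)^{-1}$-net of $S^{d-1}$ with at most $(48RL)^d\le(CdL)^{2d}$ points. For each $\omega$ in the net, the set
\[
A_\omega=\{x\in RB:\ip x\omega\ge h_{Z_v}(\omega)\}
\]
has mass at least $e^{-v-1}-e^{-L-3}\ge e^{-3}n^{\eps-1}$. If $x\in A_\omega$ and $|\theta-\omega|\le(16RL)^{-1}$, then $\ip x\theta\ge h_{Z_v}(\theta)-1/(8L)$. So the inner inclusion holds as soon as every $A_\omega$ contains a sample point, and (\ref{inner}) follows.

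It remains to absorb (\ref{inner}) into $C^d\Phi$ when $L\ge d$. We may assume that $C_0^d\Phi<1$ for a large universal $C_0$. Then $n^\eps\ge\frac12C_0^d(L/d)^{1/2}$, which implies
\[
2d\log(CdL)+\eps L+1\le cn^\eps
\]
if $C_0$ is large enough. The right side of (\ref{inner}) is then at most $e^{-1}n^{-\eps}\le\Phi$.
\end{proof}

The examples for Theorem \ref{lower} have densities proportional to $e^{-\|x\|_K}$. The next lemma reduces their analysis to an estimate for the caps of $K$.

\begin{lemma}\label{gauge}
Let $\eps\in(0,1/2)$ and $A\ge1$. Let $K$ be a convex body with centroid $b$ and $0\in\mathrm{int}(K)$. Let $\Gamma\subseteq\partial K$ and $w:\Gamma\to[\eps^d,1]$ be Borel. Suppose that each $x\in\Gamma$ belongs to a contact pair $(x,y)$ with $|\ip by|\le1/\eps$ and
\begin{equation}\label{cap}
\vol\{z\in K:\ip zy\ge1-a\}\le A^dw(x)a^{(d+1)/2}\vol(K),\qquad0<a\le1
\end{equation}
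Let $\mu$ be the centered translate of the measure with density proportional to $e^{-\|x\|_K}$. If $\alpha=L/d$ satisfies $1/\eps\le\alpha\le e^{1/\eps}$, then
\[
\mu\big(\R^d\setminus(1+\eps)\E P_n\big)\ge c_A^d\,\alpha^{(d-1)/2}n^{-1-\eps}\int_\Gamma\frac{d\sigma_K}{w}
\]
where $c_A>0$ depends only on $A$.
\end{lemma}

\begin{proof}
We work with the untranslated measure. A random vector $X$ with this law can be written as $RU$, where $U$ is uniform in $K$ and $R$ is independent with density $s^de^{-s}/d!$. In particular $\E X=(d+1)b$. We must bound from below the probability that $X$ lies outside
\[
G=(1+\eps)\E P_n-\eps(d+1)b
\]

Fix $x\in\Gamma$ and the corresponding $y$, and write $w=w(x)$. For $t\ge d$, (\ref{cap}) gives
\begin{align*}
\Prob\{\ip Xy\ge t\}&\le\frac{A^dwe^{-t}}{d!}\int_0^\infty(t+v)^{(d-1)/2}v^{(d+1)/2}e^{-v}\,dv\\
&\le(eA)^dw\,(t/d)^{(d-1)/2}e^{-t}
\end{align*}
Here we used $t+v\le(t/d)(d+v)$ and $\int_0^\infty(d+v)^de^{-v}dv\le e^dd!$. Take
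\[
t=L+\log w+\tfrac{d-1}2\log\alpha+C_1d
\]
Since $\log w\ge-d\log\eps^{-1}\ge-L/2$, we have $d\le L/2\le t\le(2+C_1)L$. For large $C_1=C_1(A)$ the probability above is at most $1/(en)$, so $h_{\E P_n}(y)\le t$ by (\ref{criterion}). Using $\log w\le0$ and $\eps\log\alpha\le1$, we get
\[
h_G(y)\le(1+\eps)t+d+1\le r(x):=(1+\eps)L+\log w+\tfrac{d-1}2\log\alpha+C_2d
\]
with $C_2=C_2(A)$. Thus $rx\notin G$ for all $r>r(x)$.

The direction $X/\|X\|_K$ has law $\sigma_K$. It is independent of $\|X\|_K$, which has density $r^{d-1}e^{-r}/(d-1)!$. Since $r(x)\ge L/2$,
\[
\Prob\{\|X\|_K>r(x)\}\ge\frac{r(x)^{d-1}e^{-r(x)}}{(d-1)!}\ge\Big(\frac\alpha2\Big)^{d-1}e^{-r(x)}\ge\frac{c_A^d\,\alpha^{(d-1)/2}n^{-1-\eps}}{w(x)}
\]
Integrating over $\Gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By independence of the sample points, it suffices to satisfy the hypotheses of Lemma \ref{gauge} with a universal $A$ and with $\int_\Gamma w^{-1}d\sigma_K\ge c^d\phi_d(\eps)$.

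For $d\ge3$ we take a slightly bulging cone with its tip near the origin,
\[
K=\{(z,t)\in\R^{d-1}\times\R:t\le1,\ |z|\le g(t)\},\qquad g(t)=t+\eps(1-t^2)
\]
It contains the cone $\{|z|\le t\le1\}$ and lies in the cylinder $\{|z|\le1,|t|\le1\}$. Hence $\kappa_{d-1}/d\le\vol(K)\le2\kappa_{d-1}$. Let $\Gamma$ consist of the points $x=(g(\tau)\omega,\tau)$ with $|\omega|=1$ and $1/2\le\tau<1$. For such a point put
\[
h=g(\tau)-\tau g'(\tau)=\eps(1+\tau^2)\in[\eps,2\eps],\qquad y=h^{-1}(\omega,-g'(\tau))
\]
Then
\[
h\big(1-\ip{(z,t)}y\big)=\eps(t-\tau)^2+\big(g(t)-\ip z\omega\big)
\]
so $(x,y)$ is a contact pair. The centroid lies on the axis and $0<g'(\tau)\le1$, so $|\ip by|\le1/\eps$.

On the cap in (\ref{cap}) we have $|t-\tau|\le\sqrt{2a}$ and $0\le g(t)-\ip z\omega\le2\eps a$. The component of $z$ orthogonal to $\omega$ therefore has squared length at most $g(t)^2-\ip z\omega^2\le4\eps a$. So the cap has volume at most
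\[
2\sqrt{2a}\cdot2\eps a\cdot\kappa_{d-2}(4\eps a)^{(d-2)/2}\le C^d\eps^{d/2}a^{(d+1)/2}\vol(K)
\]
and we may take $w=\eps^{d/2}$. Finally,
\[
\sigma_K(\Gamma)=\frac{(d-1)\kappa_{d-1}}{d\,\vol(K)}\int_{1/2}^1\eps(1+\tau^2)g(\tau)^{d-2}\,d\tau\ge c^d\eps
\]
Hence $\int_\Gamma w^{-1}d\sigma_K\ge c^d\eps^{-(d-2)/2}$.

For $d=2$, take $K=B+(1-\eps)e_1$ and $\Gamma=\partial K$. At the boundary point with unit normal $\theta=(-\cos s,\sin s)$, $|s|\le\pi$, we have $y=\theta/h$, where
\[
\eps\le h=1-(1-\eps)\cos s\le\min\{2,\eps+s^2\}
\]
Again $|\ip by|\le1/\eps$. The cap in (\ref{cap}) has height $ah$ and area at most $(2ah)^{3/2}$, so we may take $w=\min\{1,h^{3/2}\}$. Since $d\sigma_K=h\,ds/(2\pi)$,
\[
\int_\Gamma\frac{d\sigma_K}w\ge\frac1{2\pi}\int_{-\pi}^\pi\frac{ds}{\sqrt{\eps+s^2}}\ge c\log\eps^{-1}
\]
as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{size}]
Put $\ell=\log\eps^{-1}$, $s=\eps\log n$ and
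\[
s_0=\log\phi_d(\eps)+\tfrac{d-1}2\log(\ell/\eps)
\]
The claim is that $\eps\log N(d,\eps)=s_0+O(d)$. For $\ell\ge1$ we have $d\ell/4\le s_0\le2d\ell$ and
\[
\log\Phi(d,n,\eps)=s_0-s+\frac{d-1}2\log\frac s{d\ell}
\]
If $s=s_0+\tau d$ with $\tau\ge0$, this is at most $d(\frac12\log(2+\tau)-\tau)$. Hence $C^d\Phi\le1/2$ for all $\tau$ above a universal constant, and Theorem \ref{upper} gives the upper bound.

For the lower bound, fix a large universal $\tau$ and choose an integer $n$ with $s_0-(\tau+1)d\le s\le s_0-\tau d$. If $\eps_0$ is small enough, then $d\le d\ell/8\le s\le2d\ell$, and $n$ lies in the range of Theorem \ref{lower}. Also $\log\Phi\ge d(\tau-\frac12\log8)$, so $c^d\Phi\ge1$. For this $n$ and the measure of Theorem \ref{lower}, (\ref{sandwich}) has probability at most $1/e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strong}]
In this proof constants may depend on $d$. Let $m=2^k$ with $k$ large, and let $m\le n\le2m$.

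With $\eps=(d-\frac12+\frac\delta2)\log\log m/\log m$, estimate (\ref{mass}) gives
\[
\Prob\{P_{2m}\not\subseteq(1+\eps)\E P_m\}\le C\Phi(d,m,\eps)=k^{-1-\delta/2+o(1)}
\]
This is summable in $k$. Since $P_n\subseteq P_{2m}$ and $\E P_m\subseteq\E P_n$, the Borel--Cantelli lemma yields the outer inclusion.

With $\eps=(1+\frac\delta2)\log\log\log m/\log m$ we have $m^\eps=(\log\log m)^{1+\delta/2}$, so the bound (\ref{inner}) for $P_m$ is summable in $k$. By Lemma \ref{zonoid},
\[
\E P_n\subseteq Z_{\log m+1}\subseteq\frac{\log m+1}{\log m-1}\,\E P_m
\]
Since $P_m\subseteq P_n$, the inner inclusion follows.

\emph{Sharpness of the outer constant.} The density (\ref{gumbel}) is log-concave. It is the density of
\[
X=(Y,|Y|-\log W)
\]
where $Y\in\R^{d-1}$ has density proportional to $e^{-|y|}$ and $W$ is an independent standard exponential variable. We work with this uncentered vector. Put
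\[
p=\frac{d-2}2,\qquad w_0=\frac L{(\log L)^2},\qquad\eps_n=\Big(d-\frac12-\delta\Big)\frac{\log L}L
\]
and let $G_n=(1+\eps_n)\E P_n-\eps_n\E X$. For a unit vector $\omega\in\R^{d-1}$ and $2\le w\le w_0$, consider $\theta=(w\omega,1-w)$. Then
\begin{equation}\label{functional}
\ip X\theta=V+(w-1)\log W,\qquad V=|Y|-w\big(|Y|-\ip Y\omega\big)
\end{equation}

The radius $|Y|$ has density proportional to $r^{2p}e^{-r}$. The direction $Y/|Y|$ is uniform and independent of it, and $\Prob\{1-\ip{Y/|Y|}\omega\le\beta\}\le C\beta^p$ for $\beta>0$. Hence for all real $a$,
\[
\Prob\{V\ge a\}\le C\int_{\max\{a,0\}}^\infty r^{2p}e^{-r}\Big(\frac{r-a}{rw}\Big)^pdr\le Cw^{-p}(1+|a|)^pe^{-a}
\]
We have $\E W^{w-1}=\Gamma(w)$. We also have $\E W^{w-1}|\log W|^p\le C\Gamma(w)(\log w)^p$, as one sees from $|\log(W/w)|^p\le C(W/w+w/W)$. Conditioning on $W$ and using $w\log w\le L$, we obtain for $0\le s\le2L$,
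\[
\Prob\{\ip X\theta\ge s\}\le C\Gamma(w)(L/w)^pe^{-s}
\]
For large $n$, (\ref{criterion}) then gives
\[
h_{\E P_n}(\theta)\le L+\log\Gamma(w)+p\log(L/w)+C
\]
The choice of $w_0$ ensures that $\eps_n\log\Gamma(w)$, $\eps_n\log L$ and $\eps_n|\ip{\E X}\theta|$ are bounded. By Stirling's formula, $h_{G_n}(\theta)\le(w-1)\log w+r(w)$, where
\[
r(w)=(1+\eps_n)L-w+\tfrac12\log w+p\log(L/w)+C
\]

This bound holds for all $\omega$ and $w$ simultaneously, so we may take $\omega=Y/|Y|$ and $w=W$. By (\ref{functional}), $X\notin G_n$ whenever $2\le W\le w_0$ and $|Y|>r(W)$. Since $r(w)\ge L/2$,
\[
\Prob\{X\notin G_n\}\ge c\int_{w_0/2}^{w_0}L^{2p}e^{-r(w)}e^{-w}\,dw\ge c\,n^{-1-\eps_n}L^pw_0^{p+1/2}=\frac c{nL^{1-\delta}(\log L)^{d-1}}
\]
These probabilities have infinite sum, and the events $\{X_n\notin G_n\}$ are independent. Almost surely, infinitely many of them occur.

\emph{Sharpness of the inner constant.} This is the classical argument for the lower envelope of partial maxima, see \cite{BN}. The first coordinate of $X$ has mean zero, and $\log\Prob\{\ip X{e_1}>t\}\sim-t$. So $q=q_{e_1}$ satisfies $q(u)\sim u$, and by concavity $q(u-v)\le q(u)-v$ for $0<v<u$. For large $k$ let
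\[
n_k=2^{k^2},\qquad v_k=\log\big(\tfrac12\log k\big),\qquad t_k=q(\log n_k-v_k)
\]
Then $\Prob\{\ip X{e_1}>t_k\}=(\log k)/(2n_k)$.

The events $\{\ip{X_i}{e_1}\le t_k\text{ for all }n_{k-1}<i\le n_k\}$ are independent and have probability at least $1/k$. The probability that $\ip{X_i}{e_1}>t_k$ for some $i\le n_{k-1}$ is at most $4^{-k}\log k$, which is summable. Thus almost surely, for infinitely many $k$,
\[
h_{P_{n_k}}(e_1)\le t_k\le q(\log n_k)-v_k\le\Big(1-\frac{v_k}{q(\log n_k)}\Big)h_{\E P_{n_k}}(e_1)
\]
where the last step uses (\ref{quantile}). Since $v_k/q(\log n_k)\sim\log\log\log n_k/\log n_k$, the inner inclusion with $1-\delta$ fails infinitely often.
\end{proof}

\end{document}
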